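# Keep Bouncing and Skip the Refreshments: Generic Ergodicity of the Bouncy Particle Sampler for Nonsmooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bouncy particle sampler explores a posterior by flying in straight lines and reflecting off the gradient of the log-density. Its convergence theory relies on a third move, the random refreshment of the velocity, without which it fails on an isotropic Gaussian. We show that this failure is exceptional, even for targets that are neither analytic nor log-concave. First, we derive an ergodicity criterion from the Lie algebra generated by two vector fields. Then we apply it to every piecewise smooth loss, ReLU networks included, for almost every strength of a Gaussian prior with distinct variances. We also apply it to every smooth target that is strongly log-concave outside a ball, for almost every preconditioner. Finally, we treat potentials too rough to have Lie brackets: every locally Lipschitz potential becomes ergodic under almost every perturbation from one explicit finite-dimensional space. Every such target can therefore be sampled consistently without refreshment.

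## 1 Introduction

Non-reversible samplers use momentum to avoid the random-walk behavior that slows down Bayesian learning. The less noise they inject, the greater the risk that they remember their initialization forever. This article asks how much noise the bouncy particle sampler (BPS) needs, and shows that the randomness of its bounce times generically suffices.

**Bouncing samplers.** The BPS was proposed in [2] and developed in [3]. It is rejection-free and compatible with subsampling, which has made it a standard method of scalable Bayesian learning [4].

**Refreshment.** The BPS is ergodic when its velocity is resampled at a positive rate. Without this refreshment it is reducible on an isotropic Gaussian [3]. Later convergence theorems all use refreshment [5–8], and the variants that dispense with it randomize the bounces instead [9]. Whether pure reflections suffice on ordinary targets was left unresolved, and the available remarks are pessimistic [10, §1.1], [11, Remark 2.2]. The closest positive result is the ergodicity of the zigzag process [10], which has finitely many velocities. Like that work, we reduce the problem to quadratic potentials.

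**Conservation laws.** Marcotte, Gribonval and Peyré [1] determine what all gradient flows of a model conserve. They replace an infinite family of dynamics by finitely many vector fields, and compute the trace of the Lie algebra that these generate. We transfer this idea, with bounce times in the role of data sets.

Bracket conditions are known for switched flows [12], and our maximal-rank argument comes from control theory [13]. Ergodicity requires more than a count of smooth laws, because an invariant set can be bounded by a hypersurface on which the rank drops. For rough potentials we also borrow the notion of prevalence [14], parameter averaging as in the transversality method [15], the transfer of regularity from velocity to position [16], and the rigidity of integer-valued Sobolev functions [17].

### Contributions

For the BPS without refreshment, in every dimension $d\ge2$, our contributions are:

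- to give a local Lie-algebraic criterion for convergence in total variation (Theorem 3.3);
- to prove convergence for every piecewise smooth loss and almost every strength of a Gaussian prior with distinct variances, with finitely many exceptional strengths for ReLU networks (Theorem 4.1);
- to prove convergence under almost every linear preconditioner whenever the level sets are curved (Theorem 4.3);
- to prove generic ergodicity for **all** locally Lipschitz potentials, assuming only that the target is a probability measure (Theorem 5.1).

## 2 Conservation Laws for the Bouncy Particle Sampler

### 2.1 Bouncing dynamics

Throughout, $d\ge 2$ and $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz, with $\pi\propto e^{-U}$ a probability measure. Set $g=\nabla U$ where the gradient exists and $g=0$ elsewhere. Speed is conserved, so the state is $z=(x,v)\in M=\mathbb R^d\times\mathbb S$, where $\mathbb S$ is the unit sphere.

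The process follows the flight $\varphi_t(x,v)=(x+tv,v)$. At rate $\max(b,0)$, where $b=\langle g(x),v\rangle$, it jumps to
$$R(x,v)=(x,R_{g(x)}v),\qquad R_\xi v=v-2\frac{\langle\xi,v\rangle}{|\xi|^2}\xi,\qquad R_0=I.$$
Rates are locally bounded, so there is no explosion. Let $\mathsf P_t$ be the semigroup and $\mu=\pi\otimes\mathrm{Unif}(\mathbb S)$.

**Definition 2.1.** The potential $U$ is *ergodic* if every invariant set has $\mu$-measure $0$ or $1$. Here $E$ is invariant if $\mathsf P_t1_E=1_E$ a.e. for all $t$. The potential is *convergent* if, in addition, $\|\mathsf P_t(z,\cdot)-\mu\|_{TV}\to0$ for a.e. $z$.

By Birkhoff's theorem, ergodicity gives the law of large numbers from almost every initial state. A null set must be excluded: on a Gaussian, a particle moving along a principal axis never leaves it.

### 2.2 Conserved functions

Call $f:M\to\mathbb R$ *conserved* if $f\circ R=f$ a.e. and $f\circ\varphi_t=f$ a.e. for every $t$. The following is proved in Appendix A.

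**Proposition 2.2.** *The measure $\mu$ is stationary, and the indicator of every invariant set is conserved.*

**Example 2.3.** For radial $U$, the angular momentum $x\wedge v$ is conserved. This explains the counterexample of [3].

## 3 Ergodicity using Lie Algebra

Call $U$ *piecewise smooth* if it is $C^\infty$ on an open set of full measure. Let $\Omega$ be the part of that set where $g\neq0$.

### 3.1 Two vector fields

On $\Omega\times\mathbb R^d$, define
$$X=v\cdot\nabla_x,\qquad Y=R_*X,\qquad Z=\tfrac12(Y-X).$$
The field $Z$ describes the effect of delaying a bounce. Let $\mathcal I$ be the ideal it generates in $\mathrm{Lie}(X,Y)$, that is, the span of all $[W_1,[\dots,[W_k,Z]]]$ with $k\ge 0$ and $W_i\in\{X,Z\}$. Since $R$ exchanges $X$ and $Y$, it preserves $\mathcal I$.

As in [1], the *trace* at $z$ is $\mathcal I(z)=\{W(z):W\in\mathcal I\}$. All these fields preserve $|v|^2$, so $\dim\mathcal I(z)\le2d-1$.

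### 3.2 Free points

The fields are polynomial in $v$, so we may take $v$ complex. We extend $\langle\cdot,\cdot\rangle$ and $|\cdot|^2$ bilinearly and take complex spans.

**Definition 3.1.** A point $x\in\Omega$ is *free* if the algebraic cone
$$\Sigma_x=\{v\in\mathbb C^d:\dim\mathcal I(x,v)<2d-1\}$$
has codimension at least two.

Codimension two prevents the singular velocities from separating the sphere. Working over $\mathbb C$ makes this property stable. Write $j^kU(x)$ for the Taylor polynomial of order $k$ at $x$, without its constant term.

**Lemma 3.2.** *Let $x_0$ be free for a smooth function $U_0$. There are $k\ge2$ and a homogeneous polynomial $\Theta$ such that $\Theta(j^kU_0(x_0))\ne0$ and, for any $U$ smooth near any $x$, the condition $\Theta(j^kU(x))\neq0$ implies that $x$ is free for $U$. In particular, free points form an open set.*

**Theorem 3.3.** *If $U$ is piecewise smooth and almost every line contains a free point, then $U$ is convergent.*

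Both proofs are in Appendix B.

### 3.3 The quadratic case

The central bracket computation, carried out in Appendix C, concerns ellipsoids and paraboloids.

**Proposition 3.4.** *Let $U_0(x)=\frac12\sum_i\lambda_ix_i^2+cx_d$ with $\lambda_1>\dots>\lambda_d\ge0$, where $c=0$ if $\lambda_d>0$ and $c=1$ otherwise. Then almost every point of $\mathbb R^d$ is free for $U_0$.*

**Example 3.5 (the condition on lines matters).** Let $U=\frac12|x|^2+\varepsilon\chi(x)\sum_i i\,x_i^2$, where $\chi$ is smooth, supported in the unit ball and equal to $1$ near $0$. For small $\varepsilon>0$, this potential is strongly convex and has free points near $0$. Every analytic conserved function is thus constant on an open set, hence everywhere. Yet $U$ is not ergodic, since the lines that miss the unit ball form an invariant set. For smooth targets, the absence of polynomial or analytic conservation laws does not decide the question.

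## 4 Ergodicity for Neural Network Posteriors and Log-Concave Targets

By Lemma 3.2, freeness spreads from a quadratic limit to almost all values of a parameter. Appendix D applies this principle twice.

### 4.1 Almost every prior strength

**Theorem 4.1.** *Let $L$ be locally Lipschitz, piecewise smooth and bounded below. Let $q(x)=\frac12\langle\Lambda(x-\bar x),x-\bar x\rangle$, where $\Lambda\succ0$ has distinct eigenvalues. Then $L+sq$ is convergent for almost every $s>0$.*

*Suppose also that, on an open set of full measure, $L$ coincides locally with one of finitely many real-analytic functions on $\mathbb R^d$. Then only finitely many $s$ are exceptional.*

**Example 4.2.** The second statement covers ReLU networks of any depth and width, on any finite data set, with the square, logistic or cross-entropy loss. Indeed, the activation pattern is locally constant off the zero sets of finitely many nonzero polynomials. It also covers hinge and Huber losses and $\ell_1$ penalties.

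### 4.2 Almost every preconditioner

To sample a fixed target, one may run the BPS on $U\circ A$ for an invertible matrix $A$ and output $Ax_t$. Call $x\in\Omega$ *curved* if the restriction of $\nabla^2U(x)$ to $g(x)^\perp$ is nondegenerate.

**Theorem 4.3.** *Let $U$ be piecewise smooth, and assume that almost every line contains a curved point. Then $U\circ A$ is convergent for almost every $A\in\mathbb R^{d\times d}$.*

The hypothesis holds if $U$ is smooth and $\nabla^2U\succ0$ outside a ball. It also holds for the isotropic prior $U=L+s|x|^2/2$, with $L$ as in Theorem 4.1, for almost every $s$. Indeed, for $x\ne0$ the determinant of $\nabla^2 U$ bordered by $g$ is a nonzero polynomial in $s$, and Fubini's theorem applies.

## 5 Ergodicity for Arbitrary Lipschitz Potentials

For a general Lipschitz potential, $g$ is only measurable and $Y$ is not defined. A larger parameter space compensates for the missing brackets.

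**Theorem 5.1.** *Let $U$ be any locally Lipschitz potential with $e^{-U}$ integrable. For almost every polynomial $p$ of degree at most $256d+135$, the potential $U+V$ is ergodic, where $V(x)=p(x)e^{-|x|^2}$.*

Birkhoff's theorem removes the effect of $V$ on the target.

**Corollary 5.2.** *For such $p$ and any $\phi\in L^1(\pi)$, the BPS for $U+V$, started from almost any state, satisfies*
$$\frac{\int_0^T\phi(x_t)e^{V(x_t)}dt}{\int_0^Te^{V(x_t)}dt}\longrightarrow\int\phi\,d\pi\quad\text{almost surely.}$$

The weights can be taken uniformly as close to $1$ as desired. They amount to a position-dependent speed, a device used for other purposes in [18].

The proof shows that bounces decorrelate high frequencies. Let $\mathcal L$ be the manifold of oriented lines, with the measure defined by $dx\,dv=dt\,d\ell$. We identify functions on $\mathcal L$ with flight-invariant functions on $M$. Set
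$$n=64d+34,\qquad k=2d(n+1)+2,\qquad \epsilon=1/(128n^2).$$
For $\lambda\in\{1,2,4,\dots\}$, let $\Gamma=\exp(\lambda^{-2}\Delta_{\mathbb S})$ and $\Pi=(I-\Gamma)^k\Gamma$. These operators act on $v$ alone. They commute with $R$, however rough the gradient is.

**Proposition 5.3.** *Let $R$ be the bounce map of $U+V$. For almost every $p$, and every ball $B$ centered at $0$ with integer radius, there is $C$ such that for all $\lambda$ and all $u\in L^2\cap L^\infty(\mathcal L)$,*
$$\big|\langle\Pi u,(\Pi u)\circ R\rangle_{L^2(B\times\mathbb S)}\big|\le C\big(\lambda^{-\epsilon}\|u\|_2^2+\lambda^{-2}\|u\|_\infty^2\big).$$

Appendix E proves this estimate. Appendix F deduces that a conserved indicator is too regular to be nonconstant.

## Conclusion

Refreshment is generically unnecessary for the consistency of the BPS, on the whole class of locally Lipschitz potentials. Our results give no mixing rate, so refreshment may still be useful for speed. We prove convergence in total variation only for piecewise smooth potentials. We also do not know whether a generic linear preconditioner suffices without the curvature assumption.

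## References

[1] S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. NeurIPS, 2023.

[2] E. Peters, G. de With. Rejection-free Monte Carlo sampling for general potentials. Phys. Rev. E, 2012.

[3] A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. JASA, 2018.

[4] P. Fearnhead, C. Nemeth, C. Oates, C. Sherlock. Scalable Monte Carlo for Bayesian Learning. arXiv:2407.12751.

[5] G. Deligiannidis, A. Bouchard-Côté, A. Doucet. Exponential ergodicity of the bouncy particle sampler. Ann. Statist., 2019.

[6] A. Durmus, A. Guillin, P. Monmarché. Geometric ergodicity of the bouncy particle sampler. Ann. Appl. Probab., 2020.

[7] J. Lu, Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.

[8] A. Mijatović, V. Niraj. Hypocoercivity of tempered bouncy particle samplers for heavy-tailed targets. arXiv:2608.29657.

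[9] C. Wu, C. Robert. Generalized bouncy particle sampler. Preprint, 2017. M. Michel, A. Durmus, S. Sénécal. Forward event-chain Monte Carlo. JCGS, 2020.

[10] J. Bierkens, G. Roberts, P.-A. Zitt. Ergodicity of the zigzag process. Ann. Appl. Probab., 2019.

[11] J. Bierkens, K. Kamatani, G. Roberts. Scaling of piecewise deterministic Monte Carlo for anisotropic targets. arXiv:2305.00694.

[12] Y. Bakhtin, T. Hurth. Invariant densities for dynamical systems with random switching. Nonlinearity, 2012. M. Benaïm, S. Le Borgne, F. Malrieu, P.-A. Zitt. Qualitative properties of certain piecewise deterministic Markov processes. Ann. IHP Probab. Stat., 2015.

[13] V. Jurdjevic. Geometric Control Theory. Cambridge, 1997.

[14] B. Hunt, T. Sauer, J. Yorke. Prevalence. Bull. AMS, 1992.

[15] Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. Duke Math. J., 2000.

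[16] F. Bouchut. Hypoelliptic regularity in kinetic equations. J. Math. Pures Appl., 2002.

[17] H. Brezis. How to recognize constant functions. Russian Math. Surveys, 2002.

[18] G. Vasdekis, G. Roberts. Speed up Zig-Zag. Ann. Appl. Probab., 2023.

[19] G. Roberts, J. Rosenthal. General state space Markov chains and MCMC algorithms. Probab. Surveys, 2004.

## A Proof of Proposition 2.2

Stationarity is well known for smooth $U$, and we check it in our generality. Started from $\mu$, the path with bounce times $t_1<\dots<t_n<t$ has density proportional to
$$e^{-U(x_0)}\prod_i b_+(z_{t_i-})\,\exp\Big(-\int_0^tb_+(z_s)\,ds\Big)$$
with respect to $dz_0\,dt_1\cdots dt_n$. Flights, bounces and the flip $v\mapsto-v$ preserve Lebesgue measure, so time reversal preserves this reference measure. Reversal keeps the rates at the bounces and changes the sign of $b$ during flights. Since $U(x_t)-U(x_0)=\int(b_+-b_-)$ on almost every path, the density is unchanged. Hence $(x_t,-v_t)\sim\mu$, and $\mu$ is stationary.

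If $f$ is the indicator of an invariant set, then $f(z_t)=f(z_0)$ almost surely under $\mu$. Paths without bounces have positive probability, so $f\circ\varphi_t=f$ a.e. Paths with one bounce then give $f\circ R=f$ a.e. on $\{b>0\}$. Finally, $R$ exchanges $\{b>0\}$ with $\{b<0\}$ and fixes $\{b=0\}$ pointwise. ∎

## B Proofs of Lemma 3.2 and Theorem 3.3

### B.1 Proof of Lemma 3.2

The components of a bracket of length $l$ are polynomials in $v$ and in derivatives of $U$, divided by a power of $|g|^2$. They are unchanged when $U$ is multiplied by a constant. The $x$-components are homogeneous of degree $l$ in $v$, and the $v$-components of degree $l+1$. So $\Sigma_x$ is the common zero set of minors of size $2d-1$, each homogeneous in $v$.

Since $x_0$ is free, some complex two-dimensional plane meets $\Sigma_{x_0}$ only at $0$. On that plane, finitely many minors give binary forms with no common projective zero. Multiply them by all monomials that bring them to a common degree. Then two linear combinations of the resulting forms have no common projective zero.

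Fix the plane and these combinations, and let the jet vary. The resultant of the two forms, times a large power of $|g|^2$, is a homogeneous polynomial $\Theta$ divisible by $|g|^2$. Where $\Theta\neq0$, the cone $\Sigma_x$ meets the plane only at $0$, so it has codimension at least two. ∎

### B.2 Proof of Theorem 3.3

*1st step: ergodicity.* Let $f$ be a conserved indicator. On $\Omega\times\mathbb S$ we have $Xf=Yf=0$ as distributions, hence $Wf=0$ for all $W\in\mathcal I$. So $f$ has a locally constant version on the open set $\mathcal G=\{z:\mathcal I(z)=T_zM\}$.

If $x$ is free, $\Sigma_x\cap\mathbb S$ is a real algebraic set of dimension at most $d-3$, and is empty when $d=2$. Its complement in $\mathbb S$ is connected and has full measure. Thus $f(x,v)=c(x)$ a.e. above the free set, with $c$ locally constant.

Any two small balls are joined by an open set of lines, so flight invariance makes $c$ constant. Then $f=c$ on almost every line that meets the free set, that is, almost everywhere.

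*2nd step: a path of full rank.* Call a path *admissible* if its bounces occur at distinct interior times, in $\Omega$, with $b>0$. From a.e. state, almost all paths are admissible. The *rank* of a path is the rank of the derivative of its endpoint with respect to its bounce times.

Let $r$ be the largest rank. Let $O^+$ and $O^-$ be the nonempty open sets of starting points and endpoints of paths of rank $r$. Extending a path cannot lower its rank, so $O^-$ and $M\setminus O^+$ are absorbing up to null sets. By stationarity and ergodicity, $O=O^+\cap O^-$ has full measure.

Take $z\in O$ and two paths of rank $r$, one ending at $z$ and one starting there. The image of the first derivative is an $r$-dimensional subspace of $T_zM$. So is the image of the second, pulled back along its path. The concatenation has rank equal to the dimension of their sum, so the two subspaces coincide. Their common value $\mathcal V(z)$ is therefore independent of both paths. Varying the starting point of the second path shows that $\mathcal V$ is smooth.

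Appending a flight shows that $\mathcal V$ is invariant under the flow of $X$. Suppose $z,Rz\in O$, $x\in\Omega$ and $b(z)>0$. Append a bounce at $z$ and a short flight. The new bounce time contributes the direction $2Z(Rz)$, so maximality gives
$$Z(Rz)\in dR\,\mathcal V(z)=\mathcal V(Rz).$$
Also $R_*Z=-Z$. On $O\cap R(O)\cap\{x\in\Omega,\ b\ne0\}$, the sections of $\mathcal V$ therefore contain $Z$ and are stable under brackets with $X$ and $Y$. This open set has full measure in $\Omega\times\mathbb S$, so it meets $\mathcal G$. Hence $r=2d-1$.

Near a path of this rank, the bounce times have a density bounded below. The submersion theorem gives nonempty open sets $B,B'\subset M$, an open interval $J$ and $c_0>0$ such that
$$\mathsf P_t(z,\cdot)\ge c_0\,\mu(\cdot\cap B')\qquad(z\in B,\ t\in J).\tag{1}$$

*3rd step: every $\mathsf P_\delta$ with $\delta>0$ is ergodic.* Let $\mathsf P_\delta1_E=1_E$ a.e. and set $f_s=\mathsf P_s1_E$. The norm $\|f_s\|_{L^2(\mu)}$ is nonincreasing and periodic, hence constant. Thus $\int f_s^2\,d\mu=\int f_s\,d\mu$, and each $f_s$ is an indicator.

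By (1), $f_s$ equals a constant $c(s)$ a.e. on $B'$, and $f_{s+t}=c(s)$ a.e. on $B$ for all $t\in J$. So $c$ is locally constant, hence constant. Passing to the complement of $E$ if necessary, assume $c=0$. The function $\delta^{-1}\int_0^\delta f_s\,ds$ is invariant under the semigroup, so it equals $\mu(E)$. It vanishes on $B'$, so $\mu(E)=0$.

*4th step: convergence.* Fix $t\in J$. The states from which the chain $\mathsf P_t$ almost surely visits $B$ infinitely often form an absorbing set of full measure. On this set the chain is $\mu|_{B'}$-irreducible by (1). It is aperiodic because all its powers are ergodic.

An irreducible aperiodic chain with stationary law $\mu$, on a countably generated space, converges to $\mu$ in total variation from $\mu$-a.e. state [19, Theorem 4]. The distance to $\mu$ is nonincreasing in continuous time, which concludes the proof. ∎

## C Proof of Proposition 3.4

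We work on $\mathbb C^{2d}$ with $U=U_0$. Put
$$H=\mathrm{diag}(\lambda_i),\qquad N=|g|^2,\qquad h=b/N,\qquad a=\langle Hv,v\rangle,\qquad w=R_gv=v-2hg.$$
For a function $F$, let $X_F=(\nabla_vF,-\nabla_xF)$, so that $[X_F,X_G]=X_{X_FG}$. We first find a point of full rank on the cone $\mathcal N=\{(x,v):|v|^2=0\}$, and then exclude singular hypersurfaces.

*1st step: four Hamiltonian fields.* We have $\nabla_xh=Hw/N$ and $\nabla_vh=g/N$. Differentiating $R$ at $(x,w)$ along $(w,0)$ gives
$$Z=\big(-hg,\ hHw-\langle Hw,v\rangle g/N\big)=(Xh)X_U-(XU)X_h.\tag{2}$$
Fix $z_0$ with $Nab\neq0$ and a local branch of $\sqrt a$. Set
$$\tau=b/\sqrt a,\qquad m=U-\tau^2/2,\qquad\hat H=H/\sqrt a,\qquad y=g-\tau\hat Hv,$$
$$\alpha_j=\frac{\langle\hat H^{j-1}y,y\rangle}{\sqrt a},\qquad\beta_j=\frac{\langle\hat H^jy,v\rangle}{\sqrt a},\qquad\gamma_j=\frac{\langle\hat H^{j+1}v,v\rangle}{\sqrt a}.$$
The field $X$ annihilates $a,m,y,\alpha_j,\beta_j,\gamma_j$, and $X\tau=\sqrt a$. Moreover $1/h=\alpha_1/\tau+2\beta_1+\tau\gamma_1$. Substituting in (2), the terms in $X_\tau$ cancel:
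$$\frac{\tau^2}{h^2\sqrt a}\,Z=\alpha_1X_m+\tau^2(X_{\alpha_1}-\gamma_1X_m)+2\tau^3X_{\beta_1}+\tau^4X_{\gamma_1}.\tag{3}$$

Let $\mathcal M$ be the module generated by $\mathcal I$ over holomorphic germs at $z_0$. It is a Lie algebra and is stable under $[X,\cdot]$. The operator $a^{-1/2}[X,\cdot]$ acts on the right side of (3) as $\partial_\tau$, so all four coefficients belong to $\mathcal M$.

Let $\mathcal A=\{F:X_F\in\mathcal M\}$. This set is closed under holomorphic functions of its elements and under $(F,G)\mapsto X_FG$. It contains $\beta_1$ and $\gamma_1$. If $\alpha_1(z_0)\ne0$, it also contains $m$ and $\alpha_1$.

*2nd step: recursions.* Let $D=-X_m=((b/a)y,\,y)$ and $T=X_{\gamma_1}$. Direct differentiation gives
$$Dv=y,\qquad Dy=-\alpha_1\hat Hv,\qquad Da=2a\beta_1,$$
$$Tv=0,\qquad Ty=2\hat H^3v-3\gamma_1\hat H^2v-(2\gamma_2-3\gamma_1^2)\hat Hv.$$
Consequently,
$$\begin{aligned}
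D\gamma_j&=2\beta_{j+1}-(j+2)\beta_1\gamma_j,\\
D\beta_j&=\alpha_{j+1}-\alpha_1\gamma_j-(j+1)\beta_1\beta_j,\\
T\beta_j&=2\gamma_{j+2}-3\gamma_1\gamma_{j+1}-(2\gamma_2-3\gamma_1^2)\gamma_j,\\
\tfrac12T\alpha_j&=2\beta_{j+2}-3\gamma_1\beta_{j+1}-(2\gamma_2-3\gamma_1^2)\beta_j.
\end{aligned}$$
In particular, $T\beta_1$ shows that $F_1=2\gamma_3-5\gamma_1\gamma_2$ belongs to $\mathcal A$.

*3rd step: on a dense open subset of $\mathcal N$, we have $v_i^2\in\mathcal A$ whenever $\lambda_i\ne0$.*

*Case $d\ge3$.* Assume that $\alpha_1$, $\beta_2-\beta_1\gamma_1$ and all $v_i$ are nonzero at $z_0$. From $D\gamma_1$ and $D\beta_1$ we get $\beta_2,\alpha_2\in\mathcal A$. From $T\alpha_1$ and $T\alpha_2$ we then get
$$F_2=\beta_3-\beta_1\gamma_2\in\mathcal A,\qquad F_3=2\beta_4-3\gamma_1\beta_3-2\beta_2\gamma_2\in\mathcal A.$$
Since $DF_1=4\beta_4-10\beta_1\gamma_3-10\beta_2\gamma_2-10\gamma_1\beta_3+35\beta_1\gamma_1\gamma_2$, we find
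$$DF_1+5\beta_1F_1+4\gamma_1F_2-2F_3=-6(\beta_2-\beta_1\gamma_1)\gamma_2.$$
Hence $\gamma_2\in\mathcal A$. By induction on $j\ge2$, the formulas for $D\gamma_j$ and $T\beta_{j-1}$ give $\beta_{j+1},\gamma_{j+1}\in\mathcal A$.

Now $\gamma_j=\sum_i\omega_i\theta_i^j$, where $\theta_i=\lambda_i/\sqrt a$, $\omega_i=\lambda_iv_i^2/a$, and the sum runs over the $d'$ nonzero eigenvalues. The Jacobian of $(\omega,\theta)\mapsto(\gamma_1,\dots,\gamma_{2d'})$ is a nonzero multiple of a confluent Vandermonde determinant. By the inverse function theorem, $\theta_i,\omega_i\in\mathcal A$, and so $v_i^2\in\mathcal A$.

It remains to check that our assumptions hold generically on $\mathcal N$, which is irreducible. This is clear for $N,a,b$ and $v_i$. Put $\rho=|Hv|^2/a$. The two other quantities are nonzero multiples of $|y|^2$ and $\langle y,H^2v-\rho Hv\rangle$. As $x$ varies, the multiples of $y$ are dense in $v^\perp$. The first form does not vanish identically on $v^\perp$, since $d-1>d/2$. Neither does the second, since $\lambda^2-\rho\lambda$ cannot take the same value at three distinct eigenvalues.

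*Case $d=2$.* The product $Nabv_1v_2$ is generically nonzero on both components of $\mathcal N$. If $\lambda_2=0$, then $\gamma_1^2=\lambda_1/v_1^2$ and we are done. Otherwise put $\sigma=\lambda_1+\lambda_2$ and $\delta=\lambda_1\lambda_2$. With $\rho$ as above, the Cayley–Hamilton theorem gives
$$F_1/\gamma_1^3=-5\sigma\rho^{-1}+(2\sigma^2+3\delta)\rho^{-2}-2\sigma\delta\rho^{-3}.$$
On $\mathcal N$ we have $\rho=\sigma$, where the derivative of the right side in $\rho$ equals $1/\sigma\ne0$. Thus $\mathcal A$ contains $\rho$, then $a=\rho^2/\gamma_1^2$ and $|Hv|^2=\rho a$. Hence it contains $v_1^2$ and $v_2^2$.

*4th step: full rank.* Since $X_{v_i^2}=(2v_ie_i,0)$, the trace contains $\mathrm{range}(H)\times\{0\}$ at generic points of $\mathcal N$. Choose $z\in\mathcal N$ such that both $z$ and $Rz$ are generic.

We have $\mathcal I(z)=dR\,\mathcal I(Rz)$. Subtracting translations, we see that $\mathcal I(z)$ contains $(0,\frac{d}{dt}R_{g+t\zeta}w|_{t=0})$ for all $\zeta\in\mathrm{range}(H)$. The direction $\zeta=g$ contributes zero, and $\mathrm{range}(H)+\mathbb Cg=\mathbb C^d$, so every $\zeta$ is allowed.

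For $\zeta\perp g$ this derivative is $\frac2N(b\zeta-\langle\zeta,w\rangle g)$, which is injective in $\zeta$. We gain $d-1$ dimensions. If $H$ is invertible, the total is $2d-1$. Otherwise we have $2d-2$ independent vectors with zero $x_d$-component. Then $Z$ supplies the last one, since its $x_d$-component is $-h\ne0$.

*5th step: no singular hypersurface.* Let $\Sigma=\{z:N\neq0,\ \dim\mathcal I(z)<2d-1\}$. It is a proper algebraic subset of $\{N\ne0\}$, invariant under $R$ and under scaling of $v$. It is also invariant under the local flow of $X$. Indeed, for $W\in\mathcal I$, all Taylor coefficients of $t\mapsto(d\varphi_t)^{-1}W(\varphi_tz)$ lie in $\mathcal I(z)$.

Let $G$ be a squarefree polynomial defining the union of the hypersurface components of $\overline\Sigma$. Flow invariance implies that $G$ divides $XG$. Since $X$ lowers the degree in $x$, we get $XG=0$.

Invariance under $R$ gives $G\circ R=uG$, where $u$ is a unit of $\mathbb C[x,v][1/N]$. Such a unit depends on $x$ only, so $R^2=\mathrm{id}$ forces $u^2=1$. Therefore $G^2$ is annihilated by $X$ and $Y$, hence by $\mathcal I$.

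At points of full rank, $\mathcal I(z)=\ker d|v|^2$. So $G^2$ is independent of $x$ and invariant under rotations of $v$. Its zero set is a cone, so $G^2$ is a constant times $|v|^{2j}$. The fourth step excludes $j>0$.

Thus $\dim\Sigma\le2d-2$. The fibers $\Sigma_x$ then have dimension at most $d-2$ for all $x$ outside a proper algebraic set. ∎

## D Proofs of the results of Section 4

**Proof of Theorem 4.1.** After a rigid motion, Proposition 3.4 applies to $q$. Let $\Theta$ be given by Lemma 3.2 at a free point $x_0$. The polynomial $x\mapsto\Theta(j^kq(x))$ is nonzero. By homogeneity, it is the leading coefficient of
$$s\mapsto\Theta\big(j^kL(x)+s\,j^kq(x)\big).$$
For a.e. $x$, this polynomial in $s$ thus has finitely many roots. By Fubini's theorem, for a.e. $s$ almost every point is free, and Theorem 3.3 applies.

For the second statement, let $L_1,\dots,L_l$ be the analytic pieces. Discard the finitely many $s$ for which some $\Theta(j^k(L_i+sq)(x_0))$ vanishes. For any other $s$, each analytic function $x\mapsto\Theta(j^k(L_i+sq)(x))$ is nonzero almost everywhere. ∎

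**Proof of Theorem 4.3.** Let $U_0$ be a paraboloid from Proposition 3.4, with $\lambda_d=0$. Let $\Theta$ be given by Lemma 3.2 at a free point $y_0$. Note that $j^kU_0(y_0)=U_0\circ S$, where the shear $S$ adds $\sum_{i<d}\lambda_iy_{0,i}y_i$ to $y_d$.

Let $x$ be curved. Choose a complex basis $u_1,\dots,u_{d-1}$ of $g(x)^\perp$ with $\nabla^2U(x)[u_i,u_j]=\lambda_i\delta_{ij}$. Let $B_\varepsilon$ have columns $\varepsilon u_1,\dots,\varepsilon u_{d-1},\varepsilon^2g/|g|^2$. Then
$$\varepsilon^{-2}\,j^kU(x)\circ B_\varepsilon\longrightarrow U_0\qquad(\varepsilon\to0).$$
By homogeneity, the polynomial $A\mapsto\Theta(j^kU(x)\circ A)$ is nonzero at $B_\varepsilon S$ for small $\varepsilon$. It is therefore nonzero at almost every real $A$. For such invertible $A$, the point $A^{-1}x$ is free for $U\circ A$.

By Fubini's theorem, for a.e. $A$ this holds at almost every curved point. Curved points form an open set, so almost every line contains a free point of $U\circ A$. Theorem 3.3 applies. ∎

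## E Proof of Proposition 5.3

Give $p$ independent standard Gaussian coefficients. Its degree bound equals $4n-1$. In this appendix $g=\nabla U+\nabla V$, with the Borel version of $\nabla U$ fixed in Section 2. Fix $B$. It suffices to treat large $\lambda$. Constants never depend on $\lambda$ or $u$, and may depend on $p$ only in almost sure statements. Set
$$\eta=\lambda^{-1/8},\qquad\rho=\eta^{1/4},\qquad\tau=\eta^{1/(16n)}.$$

Let $Q$ be the kernel of $\Pi^2$. It is symmetric and invariant under orthogonal maps. Heat kernel bounds and the identity $I-\Gamma=-\int_0^{\lambda^{-2}}e^{t\Delta}\Delta\,dt$ give
$$|Q|\le C\lambda^{d-1},\qquad\int|Q(v,v')|\,dv'\le C,\qquad\|\Pi^2\phi\|_\infty\le\lambda^{-4k}\|\Delta^{2k}\phi\|_\infty.\tag{4}$$
Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Define a cutoff and a symmetric kernel by
$$w(\xi,v)=\big(1-\chi(\langle\xi,v\rangle/\eta)\big)\chi(\eta|\xi|),\qquad T_\xi(v,v')=w(\xi,v)\,Q(R_\xi v,v')\,w(\xi,v').$$
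The kernel $T_\xi$ satisfies the first two bounds of (4).

*1st step: the gradient keeps some randomness.* Let $x',y_1,\dots,y_l\in B$ with $l\le2n-1$. Given $g(y_1),\dots,g(y_l)$, the vector $g(x')$ is Gaussian. Its standard deviation in each unit direction $e$ is at least
$$c\prod_i|x'-y_i|^2.\tag{5}$$
Indeed, this deviation is the norm of the functional $p\mapsto\langle e,\nabla V(x')\rangle$ on the subspace where all $\nabla V(y_i)$ vanish. That subspace contains $p(x)=\langle e,x-x'\rangle\prod_i|x-y_i|^2$, whose coefficients are bounded.

*2nd step: averaging one bounce.* If $\xi$ is Gaussian with any mean and covariance $\succeq\eta^2I$, then
$$|\mathbb E\,T_\xi(v,v')|\le C\lambda^{-k}.\tag{6}$$
By conditioning on an independent summand, we may assume that the covariance is $\eta^2I$. Substitute $\xi=r(v-\omega)$ with $r\in\mathbb R$ and $\omega\in\mathbb S$. Then
$$R_\xi v=\omega,\qquad r=\frac{|\xi|^2}{2\langle\xi,v\rangle},\qquad d\xi=|r|^{d-1}(1-\langle v,\omega\rangle)\,dr\,d\omega.$$
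On the support of $w(\cdot,v)$ we have $|r|\le2\eta^{-3}$. Let $\psi$ be the density of $\xi$ times $w(\cdot,v)w(\cdot,v')$. Then $\mathbb E\,T_\xi(v,v')=\Pi^2\phi(v')$, where
$$\phi(\omega)=(1-\langle v,\omega\rangle)\int_{|r|\le2\eta^{-3}}\psi(r(v-\omega))\,|r|^{d-1}dr.$$
Derivatives of $\psi$ of order $j$ are $O(\eta^{-d-j})$, so those of $\phi$ are $O(\eta^{-4d-4j})$. By (4), the expectation is $O(\lambda^{-4k}\eta^{-4d-16k})=O(\lambda^{-2k+d/2})$, which proves (6).

*3rd step: polygonal paths.* For a line $\ell=(x_t)_{t\in\mathbb R}$ with direction $v$, define
$$Ku(\ell)=\int_{x_t\in B}\int_{\mathbb S}T_{g(x_t)}(v,v')\,u(x_t,v')\,dv'\,dt.$$
This operator is bounded and self-adjoint on $L^2(\mathcal L)$. Its power $K^n$ integrates $\prod_jT_{g(x_j)}(v_{j-1},v_j)$ over polygonal paths with vertices $x_1,\dots,x_n\in B$.

Write $K^n=K'+K''$, where $K'$ keeps the paths whose vertices are pairwise at least $\tau$ apart. A line has length at most $2\tau$ inside a ball of radius $\tau$. Integrating bounce by bounce from either end of the path, Schur's test gives $\|K''\|\le C\tau$.

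Polar coordinates at $x_j$ give $dv_j\,dt_{j+1}=|x_{j+1}-x_j|^{1-d}dx_{j+1}$, summed over the two signs of $v_j$. Also $dx_n\,dv_n=dt'\,d\ell'$. So $K'$ has a kernel
$$\kappa(\ell,\ell')=\int\prod_{j=1}^nT_{g(x_j)}(v_{j-1},v_j)\,d\nu_{\ell,\ell'}.$$
Here $\nu_{\ell,\ell'}$ is a *deterministic* measure on paths with $x_1\in\ell$ and $x_n\in\ell'$. Its mass is at most $C\tau^{-nd}\le C\lambda^d$. It vanishes unless both lines meet $B$, and such lines form a set of finite measure.

*4th step: a second moment.* Expand $\mathbb E\iint\kappa^2$ as an integral over pairs of paths, and split it in two.

*Some vertex $x'$ of the second path is at least $\rho$ away from all vertices of the first.* At most one of the other $2n-1$ vertices is closer than $\tau/2$ to $x'$. So (5) is at least $c\rho^2\tau^{4n}=c\eta^{3/4}\ge\eta$. Condition on the gradients at those other vertices, and apply (6) to the factor at $x'$. These pairs contribute at most $C\lambda^{-k}\lambda^{2nd}\lambda^{2d}=C\lambda^{-2}$.

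*Every vertex of the second path is within $\rho$ of a vertex of the first.* Fix $\ell,\ell'$ and the first path, and integrate absolute values over the second. Each of its first $n-2$ bounces contributes $C\rho$. The last two, integrated over their positions on two given lines, contribute $C\lambda^{2d-2}\tau^{1-d}\le C\lambda^{2d-1}$. The remaining integral over $\ell,\ell'$ and the first path is bounded. Since $\rho^{n-2}=\lambda^{-2d-1}$, these pairs also contribute at most $C\lambda^{-2}$.

Hence $\mathbb E\sum_\lambda\lambda\|K'\|_{HS}^2<\infty$, the sum being dyadic. Almost surely $\|K'\|\le C\lambda^{-1/2}\le C\tau$, and therefore
$$\|K\|=\|K^n\|^{1/n}\le C\tau^{1/n}=C\lambda^{-\epsilon}.\tag{7}$$

*5th step: grazing lines.* Let $G(\ell)$ be the length of the set $\{t:x_t\in B,\ |\langle g(x_t),v\rangle|\le2\eta\}$. By (5), any $n$ given $\tau$-separated times all lie in this set with probability at most $C(\eta\tau^{-2n})^n=C\eta^{7n/8}$.

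If $G(\ell)\ge3n\tau$, the $\tau$-separated $n$-tuples in this set have volume at least $\tau^n$. Markov's inequality gives
$$\mathbb P\big(G(\ell)\ge3n\tau\big)\le C\tau^{-n}\eta^{7n/8}\le C\lambda^{-5}.$$
Integrate over $\ell$ and sum over dyadic $\lambda$ as before. Almost surely, such lines have measure at most $C\lambda^{-4}$.

For large $\lambda$ we also have $\eta|g|\le1$ on $B$. With $w=w(g(x),v)$, it follows that
$$\|(1-w)u\|^2_{L^2(B\times\mathbb S)}\le\int G\,u^2\,d\ell\le C\big(\tau\|u\|_2^2+\lambda^{-4}\|u\|_\infty^2\big).$$
Replacing $u$ by $wu$ turns the quadratic form of the proposition into $\langle u,Ku\rangle$. Since $\|u\|_{L^2(B\times\mathbb S)}\le C\min(\|u\|_2,\|u\|_\infty)$, this replacement costs at most $C(\tau^{1/2}\|u\|_2^2+\lambda^{-2}\|u\|_\infty^2)$. Together with (7), this proves the estimate. There are only countably many balls $B$ to consider. ∎

## F Proof of Theorem 5.1

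Fix $p$ as in Proposition 5.3. Let $f$ be a conserved indicator for $U+V$, represented by a Borel function on $\mathcal L$. We show that, for $0\le s<1$,
$$f\in H^s_{\rm loc}(\mathcal L)\quad\Longrightarrow\quad f\in H^{\sigma}_{\rm loc}(\mathcal L),\qquad\sigma=s+\epsilon(1-s)/4.\tag{8}$$

*1st step: regularity in velocity.* Fix $B$. Multiply $f$ by a compactly supported smooth function equal to $1$ on the lines meeting $B$, and mollify at scale $\delta\le 1$ in charts. On these lines we obtain $f=f_0+u$, with
$$\|u\|_2\le C\delta^s,\qquad\|u\|_\infty\le C,\qquad\|f_0\|_{H^1}\le C\delta^{s-1}.$$
Below, norms and inner products are those of $L^2(B\times\mathbb S)$. The spectral theorem gives $\|\Pi f_0\|\le C\lambda^{-1}\|\nabla_vf_0\|\le C\lambda^{-1}\delta^{s-1}$. Since $(\Pi f)\circ R=\Pi f$, expanding $\Pi u=\Pi f-\Pi f_0$ yields
$$\|\Pi f\|^2\le|\langle\Pi u,(\Pi u)\circ R\rangle|+2\|\Pi f\|\,\|\Pi f_0\|+\|\Pi f_0\|^2.$$
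Apply Proposition 5.3 and take $\delta=\lambda^{-1+\epsilon/2}$:
$$\|\Pi f\|^2\le C\big(\lambda^{-\epsilon}\delta^{2s}+\lambda^{-2}+\lambda^{-2}\delta^{2s-2}\big)\le C\lambda^{-2s-\epsilon(1-s)}.$$
Thus $\sum_\lambda\lambda^{2\sigma}\|\Pi f\|^2<\infty$. The multiplier of $\Pi$ is bounded below on the eigenvalues of $-\Delta_{\mathbb S}$ in $[\lambda^2,4\lambda^2]$. Hence
$$\int_B\|f(x,\cdot)\|^2_{H^\sigma(\mathbb S)}\,dx<\infty\quad\text{for every }B.\tag{9}$$

*2nd step: regularity on lines.* Parametrize the lines near a given one by their intersections $(y,y')$ with two parallel transversal hyperplanes. By (9) and Fubini's theorem, we can choose the hyperplanes so that $\|f(x,\cdot)\|^2_{H^\sigma}$ is locally integrable on both.

For fixed $y$, the variable $y'$ is a smooth chart for the direction of the line, and conversely. So, locally, $f\in L^2_yH^\sigma_{y'}\cap L^2_{y'}H^\sigma_y=H^\sigma$. This proves (8).

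*3rd step: conclusion.* Starting from $s=0$, finitely many applications of (8) give $f\in H^s_{\rm loc}$ for some $s\in(1/2,1)$. Since $f$ is an indicator, on compact subsets of any chart we have
$$\|f(\cdot+h)-f\|_{L^1}=\|f(\cdot+h)-f\|_{L^2}^2=O(|h|^{2s})=o(|h|).$$
So the distributional gradient of $f$ vanishes. The manifold $\mathcal L$ is connected for $d\ge2$, hence $f$ is constant. By Proposition 2.2, $U+V$ is ergodic. ∎
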